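\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1}\ }

\title{One Integral, No Covers: A Short Proof of the Oracle Inequalities for Dense and Sparse Mixture of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Mixture-of-Experts (MoE) models evaluate only the experts with the largest gating weights, so their predictions are discontinuous in the parameters. Ghosh, Nguyen and Rinaldo proved that least squares over Lipschitz-parametrized MoEs with $D$ parameters has estimation error $\tilde{\mathcal O}(D/n)$, plus a Natarajan-dimension term under Top-$k$ or Top-$p$ routing. Their proof feeds covering-number estimates into a maximal inequality for offset processes. We give a one-page proof that uses neither and treats all three routing rules at once. It compares the supremum of the offset process with an average over one random predictor, and the resulting integral is evaluated by rescaling. Every term of the original bounds is recovered, with explicit constants. We also derive their minimax lower bound from a two-point inequality, without a packing or Fano's method.
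\end{abstract}

\section{INTRODUCTION}

A Mixture-of-Experts (MoE) model averages several predictors with weights that a gate computes from the input \citep{jacobs,jordan}. Large networks evaluate only the heaviest experts. Top-$k$ routing keeps a fixed number of them \citep{shazeer}, and Top-$p$ routing keeps enough to reach a prescribed total weight \citep{huang}.

\citet{gnr} recently bounded the statistical cost of these rules. With $K$ experts of $d_e$ parameters each and a gate of $d_g$ parameters, least squares has estimation error $\tilde{\mathcal O}((Kd_e+d_g)/n)$, and sparse routing adds a term for the complexity of the selector. For linear experts, they showed that no estimator can improve on the order $Kd_e/n$.

The work in the upper bound is to control a random supremum over a non-convex class. Their proof does this by discretizing the class. We average over it instead. We draw a routing pattern and a point of Euclidean space at random, and take the nearest parameter with that pattern. The resulting predictor is independent of the noise, yet has a quantifiable chance of being close to any given member of the class. These two facts give the bound. The contributions are the following.

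\head{Fast rates without covers.} One integral and Jensen's inequality bound the offset complexity (Theorem~\ref{thm:main}). There is no net, no discretization error and no resolution to optimize, and no empirical-process result is quoted.

\head{One argument for all routing rules.} The proof uses only that the active experts are the heaviest ones. Dense, Top-$k$ and Top-$p$ routing then differ only in their number of patterns (Theorem~\ref{thm:sparse}).

\head{A direct lower bound.} The hard instance contains a Euclidean cube, whose coordinates can be treated one at a time (Theorem~\ref{thm:lower}). This needs fewer hypotheses and raises the constant from $\log 2/8192$ to $0.3$.

\section{RELATED WORKS}

\head{Mixture-of-Experts Models.}
\citet{zhao} used the Natarajan dimension of the router to obtain $O(n^{-1/2})$ generalization bounds. \citet{akretche} prove PAC-Bayesian bounds for randomized experts with a locally private gate. \citet{he} derive oracle bounds for a discretization-based estimator of the router, and \citet{nguyen} study expert recovery by maximum likelihood. These papers concern other estimators or losses.

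\head{Averaging in Place of Discretization.}
Integrating an exponential moment against a prior is the classical method of mixtures \citep{robbins}, which also underlies PAC-Bayesian analysis \citep{catoni}. The nearest precedent for our argument is \citet[Theorem~3.1]{lee}. Building on \citet{blum}, they bound a Lipschitz log-likelihood ratio by placing a uniform prior on a convex parameter set and optimizing a shrinkage factor. The parameters sharing a routing pattern need not form a convex set and may have zero volume. We therefore project a prior from the ambient space. Its density is exponential in a norm, as in the privacy mechanism of \citet{hardt}, and this choice also removes the optimization.

\head{Statistical Learning Theory.}
Offset complexities for regression were developed by \citet{liang}. The only earlier proof we know of the present results is that of \citet{gnr}. We keep their reduction to the offset complexity, their use of selection patterns and their hard instances. The count of patterns is classical \citep{natarajan,haussler}, and we include its short proof. The rest changes in three ways.
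(i) They cover the experts, the gates within each pattern and the difference class, apply an offset chaining bound \citep[Theorem~7]{rakhlin}, and tune the scale. They need that bound at one scale only, so it could be replaced by a finite-class inequality and a rounding estimate, but the covers and the tuning would remain. Our average replaces this whole sequence.
(ii) One identity for weighted means replaces their three perturbation estimates.
(iii) For the lower bound they use the Varshamov--Gilbert lemma, Kullback--Leibler estimates and Fano's method. We use the coordinatewise argument of \citet{assouad}, which here takes one display.

\section{BACKGROUND}

\head{Notation.}
We write $\|\cdot\|$ for the Euclidean norm. Design points $x_1,\dots,x_n\in\mathcal X\subseteq\R^{\din}$ are fixed. For $f,h:\mathcal X\to\R^{\dout}$, put $\langle f,h\rangle_n=\frac1n\sum_t\langle f(x_t),h(x_t)\rangle$ and $\|h\|_n^2=\langle h,h\rangle_n$. We identify a function with its vector of values in $\R^{n\dout}$.

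A model has parameter $\theta=(\theta_0,\theta_1,\dots,\theta_K)\in\Theta=\Theta_{\mathcal G}\times\Theta_{\mathcal E}^K$, of dimension $D=d_g+Kd_e$. The sets $\Theta_{\mathcal G}\subset\R^{d_g}$ and $\Theta_{\mathcal E}\subset\R^{d_e}$ are bounded. After translation, each lies in the ball of radius $r>0$ about the origin. The gate is a probability vector $(g_i(x;\theta_0))_{i\le K}$, and expert $i$ outputs $a(x;\theta_i)\in\R^{\dout}$. Throughout we assume, for all inputs and parameters, that
\begin{equation}\label{eq:standing}
\begin{gathered}
|g_i(x;\theta_0)-g_i(x;\theta_0')|\le L\|\theta_0-\theta_0'\|,\\
\|a(x;\theta_i)-a(x;\theta_i')\|\le L\|\theta_i-\theta_i'\|,\qquad \|a(x;\theta_i)\|\le B.
\end{gathered}
\end{equation}

\head{Routing.}
A \emph{routing rule} selects a nonempty set $A=A(x;\theta_0)\subseteq[K]$ such that no weight outside $A$ exceeds a weight inside $A$. The mean weight in $A$ is then at least the overall mean, so
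\begin{equation}\label{eq:mass}
\sum_{i\in A}g_i(x;\theta_0)\ge\frac{|A|}{K}.
\end{equation}
The MoE class is $\cH=\{f_\theta:\theta\in\Theta\}$, where
\[
f_\theta(x)=\frac{\sum_{i\in A}g_i(x;\theta_0)\,a(x;\theta_i)}{\sum_{i\in A}g_i(x;\theta_0)},\qquad\text{and hence}\qquad\|f_\theta(x)\|\le B.
\]
Dense routing takes $A=[K]$. Top-$k$ routing takes the $k$ largest weights. Top-$p$ routing, for $p\in(0,1)$, takes weights in decreasing order until their sum reaches $p$. Ties are resolved by a fixed rule. The \emph{pattern} of $\theta$ is the sequence $(A(x_t;\theta_0))_{t\le n}$, and $\cP$ is the finite set of patterns that occur.

\section{ESTIMATION ERROR RATES}

Section~\ref{sec:general} gives a bound for every routing rule, Section~\ref{sec:sparse} specializes it to Top-$k$ and Top-$p$, and Section~\ref{sec:lower} gives the lower bound. The proofs are in Appendix~\ref{app}.

\subsection{General MoE Class}\label{sec:general}

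\begin{assumption}[Data model]\label{ass:data}
The responses are $y_t=f_\rho(x_t)+\xi_t$ for an arbitrary function $f_\rho$. The $\xi_t$ are independent, and for some $\sigma>0$ they satisfy $\E e^{\langle u,\xi_t\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u\in\R^{\dout}$.
\end{assumption}

This includes $\mathcal N(0,\sigma^2I)$ noise. Expanding at $u=0$ gives $\E\|\xi_t\|^2\le\sigma^2\dout$. Define the offset process and the offset complexity by
\[
Q(h)=2\langle\xi,h\rangle_n-\tfrac14\|h\|_n^2,\qquad Z=\sup_{f,f'\in\cH}Q(f-f'),\qquad\phi(\cH,n)=\E Z.
\]
The following standard reduction is Lemma~4.2 of \citet{gnr}.

\begin{lemma}[Oracle inequality]\label{lem:oracle}
Under Assumption~\ref{ass:data}, a least-squares estimator $\hat f$ over $\cH$ satisfies
\[
\E\|\hat f-f_\rho\|_n^2\le3\inf_{f\in\cH}\|f-f_\rho\|_n^2+2\phi(\cH,n).
\]
When $f_\rho\in\cH$, the right side may be replaced by $\frac43\phi(\cH,n)$.
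\end{lemma}

\begin{theorem}\label{thm:main}
Let $c=r(2\sigma\sqrt{\dout}+B)/(2\sigma^2)$. Under \eqref{eq:standing} and Assumption~\ref{ass:data}, for every routing rule and every $n\ge1$,
\begin{equation}\label{eq:main}
\phi(\cH,n)\le\frac{16\sigma^2}{n}\left[D+Kd_e\log\Big(1+\frac{cLn}{D}\Big)+d_g\log\Big(1+\frac{2cLKBn}{D}\Big)+\log|\cP|\right].
\end{equation}
For dense routing, $\log|\cP|=0$.
\end{theorem}

\subsection{Top-$k$ and Top-$p$ MoE Classes}\label{sec:sparse}

A family of maps \emph{shatters} a finite set $T$ if one can fix two distinct values at each point of $T$ so that the family realizes all $2^{|T|}$ choices. Its \emph{Natarajan dimension} is the largest size of a shattered set.

\begin{assumption}[Routing complexity]\label{ass:routing}
The family of selectors $x\mapsto A(x;\theta_0)$, $\theta_0\in\Theta_{\mathcal G}$, has Natarajan dimension $d_N<\infty$.
\end{assumption}

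\begin{theorem}\label{thm:sparse}
Let $\kappa=k$ for Top-$k$ routing and $\kappa=\lceil Kp\rceil$ for Top-$p$ routing. Under \eqref{eq:standing} and Assumptions~\ref{ass:data} and~\ref{ass:routing}, the bound \eqref{eq:main} holds with
\begin{equation}\label{eq:routing}
\log|\cP|\le d_N\big(\log n+2\kappa\log(eK/\kappa)\big).
\end{equation}
\end{theorem}

\head{Remark (Recovering the original statements).}
Put $\log_+=\max\{\log,0\}$. Since $\log(1+uv)\le\log(1+u)+\log_+v$ and $\dout\ge1$, inequality \eqref{eq:main} gives
\[
\phi(\cH,n)\le\frac{C_0}{n}\left[D+Kd_e\log_+\frac{L\sqrt{\dout}\,n}{D}+d_g\log_+\frac{LKBn}{D}+\log|\cP|\right],
\]
where $C_0=16\sigma^2(1+\log(1+2c))$ depends only on $\sigma$, $B$, $\dout$ and $r$. With $|\cP|=1$ this is Theorem~4.3 of \citet{gnr}, and with \eqref{eq:routing} it is their Theorem~4.6 for Top-$k$. It also gives their Theorem~4.8 for Top-$p$, which has $\kappa/p\ge K$ in place of $K$ in the gating logarithm. Two conventions are implicit in their statements. The logarithms must be read as $\log_+$, since otherwise the bounds can be negative. The constants also depend on the size of the parameter sets, as they note in the proof of their Proposition~B.1.

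\subsection{Minimax Optimality}\label{sec:lower}

In this subsection the noise is i.i.d.\ $\mathcal N(0,\sigma^2I)$. Let $\mathfrak M(\cH)=\inf_{\hat f}\sup_{f\in\cH}\E_f\|\hat f-f\|_n^2$, with the infimum over all estimators.

\begin{lemma}[Cubes]\label{lem:cube}
Let $e_1,\dots,e_J\in\R^{n\dout}$ be orthonormal for the Euclidean inner product, and let $0<\delta\le\sigma$. If $\cH$ contains $\delta\sum_l\omega_le_l$ for every $\omega\in\{-1,1\}^J$, then $\mathfrak M(\cH)\ge0.3\,\delta^2J/n$.
\end{lemma}

\begin{assumption}[Hard instance]\label{ass:hard}
Let $d=\din\dout$, $R>0$ and $\lambda\in(0,1]$. The indices $[n]$ split into groups $I_1,\dots,I_K$ of size $m=n/K$ such that:
\begin{enumerate}
\item[(i)] $\Sigma_j:=\frac1m\sum_{t\in I_j}x_tx_t^\top\succeq(\lambda/\din)I$ for each $j$;
\item[(ii)] some gate in the class has $g_j(x_t)=1$ for all $j$ and all $t\in I_j$;
\item[(iii)] every linear map $x\mapsto Wx$ with $\|W\|_F\le R$ is an expert.
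\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:hard}, for every routing rule,
\[
\mathfrak M(\cH)\ge0.3\min\Big\{\frac{\sigma^2Kd}{n},\frac{\lambda R^2}{\din}\Big\}.
\]
In particular, $\mathfrak M(\cH)\ge0.3\,\lambda\sigma^2Kd/n$ whenever $n\ge\sigma^2K\din d/R^2$.
\end{theorem}

The last assertion is Theorem~4.10 of \citet{gnr}. Their further hypotheses, such as $Kd\ge8$ and an upper bound on $\Sigma_j$, are not needed.

\head{Remark (The need for Assumption~\ref{ass:routing}).}
Lemma~\ref{lem:cube} also gives a fixed-design version of their counterexample. Take Top-$1$ routing with $K=2$, $\mathcal X=[0,1]$, the Lipschitz gate $g_1=\frac12+\frac14\theta_0^2\sin(x/\theta_0)$ for $\theta_0\in(0,1]$, and constant experts in $[-1,1]$. With experts $\pm\delta$, where $\delta=\min\{1,\sigma\}$, the output is $\delta\operatorname{sgn}\sin(x/\theta_0)$. Now use the familiar shattering construction for sines. At $x_t=2^{-t}$, the choice $1/\theta_0=\pi(1+\sum_{t=1}^nb_t2^t)$ with $b\in\{0,1\}^n$ gives the outputs $\delta(-1)^{b_t}$. Hence $\mathfrak M(\cH)\ge0.3\,\delta^2$ for every $n$.

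\section{CONCLUSION}

The oracle inequalities for dense and sparse MoEs follow from a Lipschitz estimate within each pattern and an average over one random predictor. In \eqref{eq:main}, the term $\log|\cP|$ pays for guessing the pattern, the term $D$ for translating the prior, and the other two logarithms for rescaling it. Like the original results, ours concern a fixed design and leave a logarithmic gap between the upper and lower bounds.

\appendix
\section{Supplementary to \emph{Estimation Error Rates}}\label{app}

\subsection{General MoE Class}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
For $f\in\cH$, expanding $\|y-\hat f\|_n^2\le\|y-f\|_n^2$ gives
\[
\|\hat f-f_\rho\|_n^2\le\|f-f_\rho\|_n^2+2\langle\xi,\hat f-f\rangle_n\le\|f-f_\rho\|_n^2+Z+\tfrac14\|\hat f-f\|_n^2.
\]
For the first claim, insert $\|\hat f-f\|_n^2\le2\|\hat f-f_\rho\|_n^2+2\|f-f_\rho\|_n^2$. For the second, take $f=f_\rho$. In both cases, rearrange and take expectations.
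\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set $\cH\subset\R^{n\dout}$ has a countable dense subset, and $Q$ is continuous with $Q(0)=0$. By monotone convergence, we may therefore replace $\Theta$ by a finite subset. This does not increase $|\cP|$. For $u=(u_0,\dots,u_K)\in\R^D$, define the seminorms
\[
|u|_g=\|u_0\|,\qquad|u|_e=\max_{1\le i\le K}\|u_i\|,\qquad\Lambda(u)=L|u|_e+2LKB|u|_g.
\]

\head{Step 1: Two parameters with the same pattern.}
Let $\theta$ and $\theta'$ have the same pattern. Fix a design point, with common active set $A$. Write $g_i,a_i,f$ for the weights, expert outputs and prediction of $\theta$ at that point, and use primes for $\theta'$. Since $\sum_{i\in A}g_i'(a_i'-f')=0$,
\[
\Big(\sum_{i\in A}g_i\Big)(f-f')=\sum_{i\in A}g_i(a_i-a_i')+\sum_{i\in A}(g_i-g_i')(a_i'-f').
\]
By \eqref{eq:standing}, the two sums on the right have norms at most $(\sum_{i\in A}g_i)L|\theta-\theta'|_e$ and $2B|A|L|\theta-\theta'|_g$. Dividing by $\sum_{i\in A}g_i$ and using \eqref{eq:mass} at each design point, we get
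\begin{equation}\label{eq:lip}
\|f_\theta-f_{\theta'}\|_n\le\Lambda(\theta-\theta').
\end{equation}

\head{Step 2: A random predictor.}
Draw a pattern uniformly from $\cP$. Independently, draw $U\in\R^D$ with density
\[
\nu(u)\propto e^{-s|u|_e-s|u|_g},\qquad s=\frac{D}{2r}.
\]
Among the parameters with the drawn pattern, let $\theta^*$ minimize $\Lambda(U-\theta^*)$, with ties resolved in a fixed order. Set $F=f_{\theta^*}$.

Fix $\theta\in\Theta$. With probability $1/|\cP|$ the drawn pattern is that of $\theta$. In that case, \eqref{eq:lip} and the choice of $\theta^*$ give
\[
\|F-f_\theta\|_n\le\Lambda(\theta^*-U)+\Lambda(U-\theta)\le2\Lambda(U-\theta).
\]
Also $\nu(\theta+v)\ge e^{-D}\nu(v)$ for all $v$, because $|\theta|_e+|\theta|_g\le2r$. Hence, for every $\tau\ge0$,
\begin{equation}\label{eq:guess}
\E_Fe^{-\tau\|F-f_\theta\|_n}\ge\frac{e^{-D}}{|\cP|}\int_{\R^D}e^{-2\tau\Lambda(v)}\nu(v)\,dv=e^{-C(\tau)},
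\end{equation}
where
\[
C(\tau)=\log|\cP|+D+Kd_e\log\Big(1+\frac{4r\tau L}{D}\Big)+d_g\log\Big(1+\frac{8r\tau LKB}{D}\Big).
\]
For the equality in \eqref{eq:guess}, rescale the two blocks of coordinates to see that $\int e^{-\alpha|v|_e-\gamma|v|_g}dv$ is a constant times $\alpha^{-Kd_e}\gamma^{-d_g}$. Then divide its value at $(\alpha,\gamma)=(s+2\tau L,\,s+4\tau LKB)$ by its value at $(s,s)$.

\head{Step 3: Averaging.}
Let $\beta=n/(8\sigma^2)$. For each fixed $h$, Assumption~\ref{ass:data} gives
\begin{equation}\label{eq:mgf}
\E_\xi e^{\beta Q(h)}\le\exp\Big\{\Big(\frac{2\sigma^2\beta^2}{n}-\frac\beta4\Big)\|h\|_n^2\Big\}=1.
\end{equation}
We have $Q(h)-Q(h')=\langle2\xi-(h+h')/4,\,h-h'\rangle_n$, and $\|h\|_n\le2B$ on $\cH-\cH$. So $\beta Q$ is Lipschitz on $\cH-\cH$ with constant $\tau=\beta(2\|\xi\|_n+B)$.

Let $F,F'$ be independent copies of the random predictor, independent of $\xi$. With $\xi$ fixed, \eqref{eq:guess} shows that for all $f,f'\in\cH$,
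\[
\E_{F,F'}e^{\beta Q(F-F')}\ge e^{\beta Q(f-f')}\,\E_Fe^{-\tau\|F-f\|_n}\,\E_{F'}e^{-\tau\|F'-f'\|_n}\ge e^{\beta Q(f-f')-2C(\tau)}.
\]
Maximizing over $f$ and $f'$ gives
\[
\beta Z\le2C(\tau)+\log\E_{F,F'}e^{\beta Q(F-F')}.
\]
Now take the expectation over $\xi$. By Jensen's inequality, Fubini's theorem and \eqref{eq:mgf}, the last term has mean at most $0$. Since $C$ is concave, $\phi(\cH,n)\le2C(\E\tau)/\beta$. Finally, $C$ is nondecreasing and
\[
4r\,\E\tau\le4r\beta\big(2\sigma\sqrt{\dout}+B\big)=cn,
\]
which gives \eqref{eq:main}.
\end{proof}

\subsection{Top-$k$ and Top-$p$ MoE Classes}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Every active set has at most $\kappa$ elements. For Top-$p$ this holds because the $\kappa$ largest weights sum to at least $\kappa/K\ge p$. The number $M$ of possible active sets thus satisfies
\[
M\le\sum_{j\le\kappa}\binom Kj\le\Big(\frac K\kappa\Big)^\kappa\Big(1+\frac\kappa K\Big)^K\le\Big(\frac{eK}\kappa\Big)^\kappa.
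\]

Put $q=\binom M2$. We show by the usual induction on $n$ that a set $S\subseteq[M]^n$ of Natarajan dimension at most $\ell$ has $|S|\le(1+nq)^\ell$. If $n=0$ or $\ell=0$, then $|S|\le1$. Otherwise, let $S'$ be the set of prefixes of length $n-1$. For $i<j$, let $S_{ij}$ consist of the prefixes that extend in $S$ by both $i$ and $j$. The set $S'$ has dimension at most $\ell$. Each nonempty $S_{ij}$ has dimension at most $\ell-1$, since adding coordinate $n$ to a set it shatters gives a set shattered by $S$. A prefix with $b$ extensions lies in $\binom b2\ge b-1$ of the sets $S_{ij}$. With $w=1+(n-1)q$, it follows that
\[
|S|\le|S'|+\sum_{i<j}|S_{ij}|\le w^\ell+qw^{\ell-1}\le(w+q)^\ell=(1+nq)^\ell.
\]
The set $\cP$ has dimension at most $d_N$, so $|\cP|\le(1+nq)^{d_N}\le(nM^2)^{d_N}$. This gives \eqref{eq:routing}.
\end{proof}

\subsection{Minimax Optimality}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
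Draw $\omega$ uniformly and let $f=\delta\sum_l\omega_le_l$. For an estimator $\hat f$, put $T_l=\langle\hat f,e_l\rangle$. Bessel's inequality gives $n\|\hat f-f\|_n^2\ge\sum_l(T_l-\delta\omega_l)^2$.

Fix $l$. Condition on the other signs, on the noise orthogonal to $e_l$, and on any randomness of the estimator. Then $T_l$ is a function of $\langle y,e_l\rangle$, which has the $\mathcal N(\pm\delta,\sigma^2)$ density $p_\pm$ when $\omega_l=\pm1$. Since $(T-\delta)^2+(T+\delta)^2\ge2\delta^2$ for all $T$, the conditional mean of $(T_l-\delta\omega_l)^2$ is
\[
\frac12\int\big[(T_l-\delta)^2p_++(T_l+\delta)^2p_-\big]\ge\delta^2\int\min\{p_+,p_-\}=2\delta^2\,\Phi(-\delta/\sigma)\ge0.3\,\delta^2.
\]
Here $\Phi$ is the standard normal distribution function, and $\Phi(-1)>0.15$. Sum over $l$, and bound the worst-case risk below by the average risk.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
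Use the gate of Assumption~\ref{ass:hard}(ii) and linear experts $W_1,\dots,W_K$. For $t\in I_j$, every routing rule selects expert $j$ and all other weights vanish, so the prediction is $W_jx_t$.

Let $V_j\subseteq\R^{n\dout}$ be the space of vectors that equal $(Wx_t)_{t\in I_j}$ on $I_j$, for some matrix $W$, and vanish elsewhere. These spaces are mutually orthogonal. The vector given by $W$ has squared Euclidean norm
\[
m\operatorname{tr}(W\Sigma_jW^\top)\ge\frac{\lambda m}{\din}\|W\|_F^2.
\]
Hence $\dim V_j=d$, and every vector in $V_j$ of squared norm at most $\lambda mR^2/\din$ comes from a matrix with $\|W\|_F\le R$.

Choose an orthonormal basis of each $V_j$, and let $\delta^2=\min\{\sigma^2,\lambda mR^2/(\din d)\}$. A combination of these $Kd$ basis vectors with coefficients $\pm\delta$ has a component of squared norm $d\delta^2\le\lambda mR^2/\din$ in each $V_j$, so it belongs to $\cH$. Lemma~\ref{lem:cube}, with $J=Kd$ and $n=Km$, gives the first claim. The second follows because $\lambda\le1$.
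\end{proof}

\end{document}
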